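# Tight Bounds for k-Prize-Collecting Parallel-Machine Scheduling with Release Times and Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Liu gave a 2-approximation algorithm for parallel-machine scheduling with release times and submodular rejection penalties. Their proof bounds the cost by $2C^*+P^*$, where $C^*$ and $P^*$ are the makespan and the penalty of an optimal schedule. They proposed studying the version in which at least $k$ of the $n$ jobs must be accepted. We determine how far their guarantee extends to this version when only polynomially many values of the penalty function may be queried. For monotone penalties, a guarantee $\alpha C^*+P^*$ requires $\alpha\ge 5/2$, and a guarantee $2C^*+\beta P^*$ requires $\beta\ge 9/8$. For every fixed $\varepsilon>0$, one polynomial-time algorithm achieves both $(5/2+\varepsilon)C^*+P^*$ and $(2+\varepsilon)C^*+\frac98P^*$ for such penalties. For penalties that need not be monotone, we determine the best approximation ratio up to a constant factor for all $n$ and $k$. Its worst case is $\Theta(\sqrt{n/\log n})$, and a deterministic algorithm attains it.

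**Keywords:** parallel-machine scheduling; submodular penalty; $k$-prize-collecting; lower bound; approximation algorithm

## 1. Introduction

A scheduler who may turn jobs away has to weigh a shorter schedule against the cost of refusal. Bartal et al. [1] modeled this choice on identical machines by minimizing the makespan plus a sum of rejection penalties. Release times were added by Zhang et al. [2] for one machine and by Zhang and Lu [3] for parallel machines.

Penalties need not be additive. A function $\pi$ on the subsets of a set $J$ is *submodular* if $\pi(X)+\pi(Y)\ge\pi(X\cup Y)+\pi(X\cap Y)$ for all $X,Y\subseteq J$. It is *monotone* if $\pi(X)\le\pi(Y)$ whenever $X\subseteq Y$. For submodular penalties, Liu and Li obtained ratio 2 on one machine with release times [4] and ratio $2-1/m$ on $m$ machines without them [5]. Wang and Liu [6] obtained ratio 2 on parallel machines with release times, without assuming monotonicity. They closed by proposing the $k$-prize-collecting version, which is the subject of this paper.

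An instance has $m$ identical machines, a set $J$ of $n$ jobs, and an integer quota $1\le k\le n$. Job $j$ has a length $p_j\ge0$ and a release time $r_j\ge0$. A nonnegative submodular function $\pi$ with $\pi(\emptyset)=0$ is given by a value oracle. We must accept a set $A$ of at least $k$ jobs and schedule it without preemption, so as to minimize
$$Z=C_{\max}+\pi(J\setminus A).$$
In the *profit version*, job $j$ has a profit $w_j\ge0$, and the requirement is $\sum_{j\in A}w_j\ge W$ for a given attainable $W$.

Let $C^*$ and $P^*$ be the makespan and penalty of an optimal schedule, and let $Z^*=C^*+P^*$. An *$(\alpha,\beta)$-algorithm* returns a feasible schedule with $Z\le\alpha C^*+\beta P^*$ for some optimal schedule. If it is randomized, it must do so with probability at least $1/2$. Without a quota, the proof of Theorem 1 in [6] gives the pair $(2,1)$.

The closest earlier results with a quota that we know are the following. Guo et al. [7] gave a 2-approximation for the profit version on one machine, with monotone penalties and no release times. Svitkina and Fleischer [8] studied submodular minimization under a lower bound on cardinality. They ruled out ratio $o(\sqrt{n/\log n})$, and gave a randomized $O(\sqrt{n/\log n})$-approximation that guarantees only half of the quota. For monotone functions, the ellipsoidal approximation of [9] meets a full profit quota with ratio $O(\sqrt n\log n)$; see [10].

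We prove the following results. The lower bounds hold for all randomized algorithms with polynomially many queries, even when all release times are zero. The algorithms are deterministic and run in polynomial time for fixed $\varepsilon>0$. The number $m$ is part of the input.

1. **Monotone penalties, quota $k$.** For $1\le\beta\le9/8$, put
$$\alpha(\beta)=\tfrac32+\big(\sqrt\beta-\sqrt{\beta-1}\big)^2,$$
so that $\alpha(1)=5/2$ and $\alpha(9/8)=2$. One algorithm achieves $(\alpha(\beta)+\varepsilon,\beta)$ for all these $\beta$, and is in particular a $(2+\varepsilon)$-approximation. The value $\alpha(\beta)$ cannot be lowered at either endpoint, or at infinitely many points between them. Nowhere in the interval can it be lowered by $0.003$.

2. **Monotone penalties, profit version.** For $\beta=1$, the infimum of the achievable $\alpha$ is 3.

3. **General penalties.** For $n\ge3$, put
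$$L=\ln n,\quad \ell=\max\{n-k,L\},\quad d=\min\{k,\sqrt{\ell L}\},\quad \rho(n,k)=1+\frac dL\ln\frac{e\ell L}{d^2}.\tag{1}$$
The best ratio for quota $k$ is $\Theta(\rho(n,k))$. Thus a constant ratio is possible exactly when $k=O(1)$ or $n-k=O(\log n)$. In the profit version, the best ratio is $\Theta(\sqrt{n/\log n})$.

The main difficulty for monotone penalties is that some jobs are accepted to save penalty and others only to fill the quota. Simply uniting the two sets gives the factor 3. We merge them more carefully, using the fact that each extra job of the first kind allows one job of the second kind to be dropped.

Several tools are borrowed. The hidden-set functions in our lower bounds come from [8,9], and the lower bound in item 3 is that construction with adjusted parameters. Rounding at a threshold drawn from a subinterval of $[0,1]$ is standard in prize-collecting problems and was used for scheduling with rejection in [11]. Our algorithm for general penalties follows [8] in collecting cheap subsets of small test sets.

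Section 2 collects the key lemmas. Sections 3 and 4 give the algorithms, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Terminologies and Key Lemmas

Write $x^+=\max\{x,0\}$, $p(A)=\sum_{j\in A}p_j$, $u_j=r_j+p_j$ and $u(A)=\max_{j\in A}u_j$, with $u(\emptyset)=0$. Let $J_u=\{j:u_j\le u\}$. We fix an optimal schedule $\sigma^*$ with accepted set $A^*$. All data and oracle values are rationals of polynomial size.

We use three known facts.

- A submodular function can be minimized in polynomial time [12].
- If $f$ is submodular, its Lovász extension $y\mapsto\int_0^1 f(\{j:y_j\ge\theta\})\,d\theta$ is convex. It can be minimized in polynomial time over an explicitly given rational polytope in the unit cube [12].
- The problem $P|r_j|C_{\max}$ has a polynomial-time approximation scheme [13].

The first lemma is the list-scheduling bound used in [6].

**Lemma 1.** *Any set $A$ can be scheduled in polynomial time with makespan at most $u(A)+p(A)/m$. Each of the two terms is a lower bound on the makespan of $A$.*

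**Proof.** Never leave a machine idle while a released job waits. Then a job waits only while all machines are busy, hence for at most $p(A)/m$. The lower bounds are immediate. □

The next lemma inserts new jobs into a schedule without reducing the number of scheduled jobs.

**Lemma 2.** *Let $\sigma$ be a schedule with makespan at most $T$, where $T>0$, in which each job is marked fixed or optional. Let $B$ be a set of further jobs with $u(B)\le T$, and put*
$$H=\frac{3T}2+\frac1m\Big[p(B)+\sum_{j\text{ fixed}}\big(p_j-\tfrac T2\big)^+-\sum_{j\text{ optional}}\big(p_j-\tfrac T2\big)^+\Big].$$
*Then $H\ge T$. After at most $|B|$ optional jobs are discarded, the remaining jobs of $\sigma$ and all jobs of $B$ can be scheduled with makespan at most $H$.*

**Proof.** Scale so that $T=1$. Each machine has at most one job longer than $1/2$. Let $s_i$ be the length of this job on machine $i$, or $s_i=1/2$ if there is none. Call the machine *soft* if it has an optional job longer than $1/2$, and *hard* otherwise. Put
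$$h_i=2-s_i\in[1,\tfrac32)\ \text{ if $i$ is soft},\qquad h_i=1+s_i\ge\tfrac32\ \text{ if $i$ is hard}.$$
Then $mH=\sum_ih_i+p(B)$, so $H\ge1$.

Give machine $i$ a counter $b_i=h_i$, place $B$ in a pool, and declare all hard machines *open*. Repeat the following until the pool is empty and no machine is open. Let $\mu$ be the largest number among the lengths of the pool jobs and the values $s_i$ of the open machines.

- If an open machine $i$ has $s_i=\mu$, close it. If it has received any jobs, let $j$ be the last of them. In that case, move to the pool all jobs that $\sigma$ starts on $i$ at or after time $1-p_j$, and subtract their total length $v$ from $b_i$.
- Otherwise, give a pool job of length $\mu$ to a machine with the smallest counter, and add $\mu$ to that counter.

The process ends, because each machine is closed at most once. Every pool job has $u_j\le1$. The number $\mu$ never increases, and the counters and the pool lengths always sum to $mH$. Hence:

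(a) a machine's counter is at most $H$ just before it receives a job;

(b) jobs are handed out in nonincreasing order of length, and a job received by $i$ after its closing has length at most $s_i$.

*Hard machines.* We claim that just after $i$ is closed, $b_i-s_i\ge1$ and its jobs can be finished by time $\min\{H,b_i-s_i\}$. This is clear if it has received nothing.

Otherwise, let $\lambda$ be the total length it has received. The removed jobs ran inside $[1-p_j,1]$, so $v\le p_j\le\lambda$ and $b_i-s_i=1-v+\lambda\ge1$. The jobs of $\sigma$ that stay on $i$ finish by
$$t_0=\min\{1-v,\ 1-p_j+s_i\}\ge1-p_j\ge r_j.$$
Start $j$ at $t_0$. It ends no earlier than time 1, so the other received jobs can follow without a gap. They end at $t_0+\lambda$. This is at most $1-v+\lambda=b_i-s_i$. It is also at most $h_i+\lambda-p_j$, which is at most $H$ by (a). The claim follows.

Start each job received later at time $b_i-s_i$, where $b_i$ is the counter just before the job arrives. By (a) and (b), it ends by $b_i\le H$. Its completion time is the new value of $b_i-s_i$.

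*Soft machines.* A soft machine that receives nothing keeps its schedule. Otherwise, discard its long job and run the first received job within $[0,1]$. Run all its other jobs consecutively from time 1. If $\lambda$ is the total length received, then by (a) and (b) the machine finishes by
$$1+(1-s_i)+\lambda-p_{\rm first}\le h_i+\lambda-p_{\rm last}\le H.$$

*Discarded jobs.* Until some hard machine receives a job, nothing is moved to the pool and all hard counters are at least $3/2$. A soft machine that has received nothing has a counter below $3/2$. So no hard machine receives a job before every soft machine has received one. Therefore the first job received by a soft machine belongs to $B$, and at most $|B|$ jobs are discarded. □

For $X\subseteq J$, let $C(X)$ be the least makespan of a schedule that accepts at least $k$ jobs, including all of $X$. From now on, $1/\varepsilon\ge2$ is a fixed integer.

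**Lemma 3.** *Such a schedule with makespan at most $(1+\varepsilon)^2C(X)$ can be found in polynomial time.*

**Proof.** Let $A$ attain $C(X)$, and guess $u=u(A)\le C(X)$. Consider only jobs with $r_j\le u$. If $u>0$, round their release times up to multiples of $\varepsilon u$; this delays the schedule by at most $\varepsilon u$.

For each of the at most $1/\varepsilon+1$ rounded release times, guess how many jobs of $A\setminus X$ have it. Take that many shortest jobs outside $X$ with this release time. They fit in the places of the jobs they replace. Apply the scheme of [13] to these jobs together with $X$, and keep the best feasible result over all guesses. □

Finally, we recall the functions of [8,9]. Given sets $O\subseteq V$, an integer $z\ge1$ and a number $t\ge0$, define for $S\subseteq V$
$$h(S)=\min\big\{z,\ |S\setminus O|+\min\{t,|S\cap O|\}\big\},\qquad h^0(S)=\min\{z,|S|\}.\tag{2}$$
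Both functions are monotone and submodular, and $h\le h^0$.

**Lemma 4.** *Let $O$ be random, and suppose that $\Pr[|S\cap O|>t]\le\gamma$ for every fixed $S$ with $|S|\le z$. If an algorithm makes at most $Q$ queries to $h$ and outputs a set $S$, then $h(S)=h^0(S)$ with probability at least $1-(Q+1)\gamma$. For two such functions, the same holds for both together with $2\gamma$ in place of $\gamma$.*

**Proof.** For a fixed $S$, choose $S'\subseteq S$ of size $h^0(S)$. If $|S'\cap O|\le t$, then $h(S)\ge h(S')=h^0(S)$. Thus $\Pr[h(S)\ne h^0(S)]\le\gamma$.

Fix the algorithm's random bits and run it on $h^0$. Its queries and output are then fixed sets. If $h$ and $h^0$ agree on all of them, the run on $h$ is identical. A union bound proves both statements. □

## 3. Approximation Algorithm for Monotone Penalties

In this section $\pi$ is monotone. Given $u>0$, we divide $J_u$ into types. Let $\bar r_j$ be $r_j$ rounded up to a multiple of $\varepsilon u$.

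- A job is *small* if $p_j\le\varepsilon^2u$. Its type is $\bar r_j$.
- Otherwise it is *large*. Its type is $(\bar r_j,\bar p_j)$, where $\bar p_j$ is $p_j$ rounded up to the form $\varepsilon^2u(1+\varepsilon)^i$ with $i$ an integer.

We identify a type $\tau$ with its set of jobs, and write $\bar p_\tau$ for the rounded length of a large type.

> **Algorithm 1**
>
> 1. If $|J_0|\ge k$, record the schedule that accepts exactly $J_0$ at time 0.
> 2. Enumerate all positive $u\in\{u_j:j\in J\}$, all counts $n_\tau\in\{0,\dots,n\}$ for the types, and all volumes $v_\tau\in\{0,\varepsilon^2u,\dots,n\varepsilon^2u\}$ for the small types. For each choice, perform steps 3 and 4.
> 3. With $X_\theta=\{j:y_j\ge\theta\}$, minimize $\int_0^1\pi(J\setminus X_\theta)\,d\theta$ over $y\in[0,1]^{J_u}$ subject to
> $$\sum_{j\in\tau}y_j=n_\tau\ \text{ for all }\tau,\qquad\sum_{j\in\tau}p_jy_j\le v_\tau\ \text{ for small }\tau.$$
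> 4. If this program is feasible, apply Lemma 3 to each distinct set $X_\theta$ with $0<\theta\le1$, and record the schedules.
> 5. Return the cheapest recorded schedule.

The number of types depends only on $\varepsilon$, and each $y$ has at most $n+1$ level sets. So the algorithm runs in polynomial time.

If $C^*=0$, then $A^*\subseteq J_0$ and step 1 is optimal. Otherwise, consider the choice in which $u=u(A^*)\le C^*$, $n_\tau=|A^*\cap\tau|$, and $v_\tau$ is $p(A^*\cap\tau)$ rounded up to a multiple of $\varepsilon^2u$. The indicator vector of $A^*$ is feasible, so the computed $y$ satisfies
$$\int_0^1\pi(J\setminus X_\theta)\,d\theta\le P^*.\tag{3}$$
Put $T=(1+4\varepsilon)C^*$ and $N_\tau=|X_\theta\cap\tau|$. For a large type, define
$$\delta_\tau=(2\bar p_\tau-T)^+,\qquad \Gamma_\tau=(\bar p_\tau-\delta_\tau)(N_\tau-n_\tau)^++\delta_\tau\big(N_\tau-\tfrac{n_\tau}2\big).$$
Since $\bar p_\tau\le T$, we have $0\le\delta_\tau\le\bar p_\tau$. For a small type, define
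$$\Gamma_\tau=\sum_{j\in X_\theta\cap\tau}p_j(1-y_j).$$

**Lemma 5.** *For every $\theta\in(0,1]$,*
$$C(X_\theta)\le\frac{3T}2+\frac1m\sum_\tau\Gamma_\tau+2\varepsilon u.$$

**Proof.** We build a schedule modeled on $\sigma^*$ and apply Lemma 2. Throughout, we use rounded release times and, for large jobs, rounded lengths.

For a large type $\tau$, choose $n_\tau$ of its jobs, with as many as possible from $X_\theta$. Mark those in $X_\theta$ fixed and the others optional. Give each machine as many of them as it has jobs of type $\tau$ in $\sigma^*$. Put the remaining $(N_\tau-n_\tau)^+$ jobs of $X_\theta\cap\tau$ in $B$.

For a small type $\tau$, let $S_\tau$ consist of $X_\theta\cap\tau$ and the $(n_\tau-N_\tau)^+$ shortest other jobs of $\tau$. Since $\sum_{j\in\tau\setminus X_\theta}y_j\ge n_\tau-N_\tau$, the added jobs have total length at most $\sum_{j\in\tau\setminus X_\theta}p_jy_j$. Hence
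$$|S_\tau|\ge n_\tau,\qquad p(S_\tau)\le v_\tau+\Gamma_\tau.$$
Give jobs of $S_\tau$ to each machine in turn, until their length reaches that machine's type-$\tau$ load in $\sigma^*$ or $S_\tau$ is exhausted. Mark them fixed. Each machine exceeds that load by at most $\varepsilon^2u$. The leftover jobs of $S_\tau$ have total length at most $\Gamma_\tau+\varepsilon^2u$.

Run the jobs on each machine in order of rounded release time. The machine finishes at $t$ plus the length of its jobs with $\bar r_j\ge t$, for some $t\in[0,u]$. In $\sigma^*$, its jobs with $\bar r_j\ge t$ have total length at most $C^*-t+\varepsilon u$. So it now finishes by
$$t+(1+\varepsilon)(C^*-t+\varepsilon u)+(1/\varepsilon+1)\varepsilon^2u\le T.$$
Also, every job of $B$ has $\bar r_j+\bar p_j\le(1+2\varepsilon)u\le T$.

Apply Lemma 2. A large type contributes
$$\bar p_\tau(N_\tau-n_\tau)^++\tfrac{\delta_\tau}2\big(2\min\{N_\tau,n_\tau\}-n_\tau\big)=\Gamma_\tau$$
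to the bracket in $H$, and small types contribute nothing. List-schedule the leftover small jobs from time $H\ge T$. This adds at most
$$\frac1m\sum_{\tau\text{ small}}\Gamma_\tau+(1/\varepsilon+2)\varepsilon^2u\le\frac1m\sum_{\tau\text{ small}}\Gamma_\tau+2\varepsilon u.$$
The resulting schedule contains $X_\theta$. At most $|B|$ jobs were discarded, so it has at least $\sum_\tau n_\tau\ge k$ jobs. □

**Theorem 1.** *For monotone $\pi$ and quota $k$, Algorithm 1 satisfies*
$$Z\le(\alpha(\beta)+O(\varepsilon))\,C^*+\beta P^*$$
*for all $\beta\in[1,9/8]$ simultaneously. The implied constant is absolute.*

**Proof.** Let $a=1-1/\beta$, and draw $\theta$ uniformly from $(a,1]$. Put
$$c=\frac{(1-\sqrt a)^2}{1-a}=\alpha(\beta)-\frac32\in\Big[\frac12,1\Big].$$
Job $j$ lies in $X_\theta$ with probability $(y_j-a)^+/(1-a)\le y_j$. For $y_j>0$,
$$(1-y_j)(y_j-a)=y_j(1+a-y_j-a/y_j)\le y_j(1-\sqrt a)^2.$$
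Therefore, for every $j\in J_u$,
$$(1-y_j)\Pr[j\in X_\theta]\le c\,y_j.\tag{4}$$

For a large type, $\mathbb E N_\tau\le n_\tau$. Moreover, $(N_\tau-n_\tau)^+\le\sum_{j\in X_\theta\cap\tau}(1-y_j)$, whose expectation is at most $cn_\tau$ by (4). Since $c\ge1/2$,
$$\mathbb E\,\Gamma_\tau\le(\bar p_\tau-\delta_\tau)cn_\tau+\delta_\tau n_\tau/2\le c\,\bar p_\tau n_\tau\le c(1+\varepsilon)\,p(A^*\cap\tau).$$
For a small type, (4) gives $\mathbb E\,\Gamma_\tau\le cv_\tau\le c\,p(A^*\cap\tau)+\varepsilon^2u$.

Using $p(A^*)\le mC^*$ and $u\le C^*$ in Lemma 5, we obtain
$$\mathbb E\,C(X_\theta)\le(\tfrac32+c+11\varepsilon)C^*.$$
By (3) and nonnegativity, $\mathbb E\,\pi(J\setminus X_\theta)\le\beta P^*$. By Lemma 3 and monotonicity, $Z\le(1+\varepsilon)^2C(X_\theta)+\pi(J\setminus X_\theta)$ for every $\theta$. Taking expectations completes the proof. □

With profits, an extra job no longer compensates for a discarded one. A simple union gives the following bound, and Theorem 4 shows that its constant is optimal.

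**Theorem 2.** *For monotone $\pi$, the profit version has a polynomial-time $(3+\varepsilon,1)$-algorithm.*

**Proof.** Guess $u=u(A^*)$. Let $A_1\subseteq J_u$ minimize $p(A)/m+\pi(J\setminus A)$. The minimum is at most $C^*+P^*$. The approximation scheme for minimum knapsack [14] finds $A_2\subseteq J_u$ with profit at least $W$ and $p(A_2)\le(1+\varepsilon)p(A^*)$. By Lemma 1 and monotonicity, accepting $A_1\cup A_2$ costs at most $u+(C^*+P^*)+(1+\varepsilon)C^*$. □

## 4. Approximation Algorithm for General Penalties

We now drop monotonicity and assume $n\ge3$. Define
$$f(A)=u(A)+\frac{p(A)}m+\pi(J\setminus A),\qquad f_0=\min_Af(A),\qquad g(A)=\min_{B\supseteq A}f(B)-f_0.$$
The function $f$ is nonnegative and submodular. The function $g$ is monotone, vanishes at $\emptyset$, and can be evaluated in polynomial time. Taking unions and intersections of minimizing supersets shows that $g$ is submodular, and hence subadditive.

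Let $O$ minimize $g$ among the sets that meet the quota. By Lemma 1, $f_0+g(O)\le f(A^*)\le2Z^*$. Suppose we find a set $A$ that meets the quota and has $g(A)\le\lambda g(O)$ for some $\lambda\ge1$. Scheduling its minimizing superset by Lemma 1 then costs at most $2\lambda Z^*$.

If $g(O)=0$, we can take all jobs $j$ with $g(\{j\})=0$. Otherwise, one of the numbers $G=2^ig(\{j\})$, with $j\in J$ and $0\le i\le\lceil\log_2n\rceil$, satisfies $g(O)\le G\le2g(O)$. We try them all, so we may assume that such a $G$ is known.

For $1\le N\le2n$, put
$$\varphi_N(x)=\frac xL\ln\frac{e^4NL}{x^2}\qquad(0<x\le\sqrt{NL}).$$
Differentiation shows that $\varphi_N(x)/x$ is decreasing and $\varphi_N(x)/\sqrt x$ is nondecreasing.

**Lemma 6.** *Let $V\subseteq J$ with $|V|\le N$, and let $s\le\sqrt{NL}$ be a positive integer. If $V$ has an $s$-subset of $g$-value at most $G$, then an $s$-subset of $V$ of value at most $(1+4\varphi_N(s))G$ can be found in deterministic polynomial time.*

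**Proof.** Write $\varphi=\varphi_N$. We choose jobs in batches. Suppose $x\ge1$ jobs remain to be chosen. At least $x$ jobs of the promised subset are still unchosen. Put
$$b=\lceil\varphi(x)\rceil,\qquad t=\lceil x/b\rceil,\qquad M=\lceil N/b^2\rceil.$$
Partition the unchosen jobs into $b$ groups, each consisting of $M$ blocks of at most $b$ jobs. Let $\mathcal F$ be the family of unions of at most $t$ blocks from one group. Some group contains $t$ promised jobs, so some member of $\mathcal F$ does too.

The family has polynomial size. Indeed, let $\xi=x^2/(e^4NL)<1$. Then $b\ge(x/L)\ln(1/\xi)\ge x/L$, which gives $t\ln(1/\xi)\le L+\ln(1/\xi)$ and $\xi M\le L+1$. Thus
$$|\mathcal F|\le b\sum_{i\le t}\binom Mi\le b\,\xi^{-t}(1+\xi)^M\le b\,e^{2L+1}/\xi=n^{O(1)}.$$

If $b=1$, then $\mathcal F$ contains every $x$-subset of the unchosen jobs. Choose one of value at most $G$ and stop.

If $b>1$, then $b\le2\varphi(x)$. Minimize $g(Y)-G|Y|/t$ over the nonempty subsets $Y$ of each member of $\mathcal F$, by forcing each job into $Y$ in turn. This finds a nonempty $Y$ with $g(Y)\le G|Y|/t$. Since $|Y|\le bt$ and $t\ge x/b$, we have $g(Y)\le bG\min\{1,|Y|/x\}$. If $|Y|>x$, keep only $x$ of its jobs. The resulting batch satisfies
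$$g(Y)\le2G\,|Y|\,\frac{\varphi(x)}x\le2G\sum_{i=x-|Y|+1}^{x}\frac{\varphi(i)}i.$$

By subadditivity, the union of the batches has value at most
$$G+2G\sum_{i=1}^s\frac{\varphi(i)}i\le G+\frac{2G\varphi(s)}{\sqrt s}\sum_{i=1}^s\frac1{\sqrt i}\le(1+4\varphi(s))G.\qquad\square$$

When the promise is false, the procedure either returns such a set anyway or fails to find a batch and stops.

**Theorem 3.** *For general $\pi$, there are deterministic polynomial-time algorithms with ratio $O(\rho(n,k))$ for quota $k$, and with ratio $O(\sqrt{n/\log n})$ for the profit version.*

**Proof.** *Quota $k$.* We may take $|O|=k$. Use the notation (1), and put $D=\sqrt{\ell L}\le\ell$ and $N=2\ell$. Then $\varphi_N(d)\le5\rho(n,k)$.

If $k\le D$, then $n\le2\ell$, and we apply Lemma 6 with $V=J$ and $s=k=d$.

Otherwise $d=D$. Let $A$ minimize $g(A)-G|A|/D$. Comparison with $O$ gives
$$0\le g(A)\le G+G(|A|-k)/D.$$
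If $|A|\ge k$, then $g(A)\le(1+\ell/D)G=\rho(n,k)G$, and we are done. If not, then $g(A)\le G$ and $s=k-|A|\le D$. The set $J\setminus A$ has $n-k+s\le2\ell$ jobs, at least $s$ of them in $O$. Lemma 6 supplies the missing $s$ jobs at value at most $(1+4\varphi_N(d))G$.

*Profit version.* Put $N=n$ and $D=\sqrt{nL}$, and let $A$ minimize $g(A)-G|A|/D$. Comparison with $\emptyset$ and with $A\cup O$ gives
$$g(A)\le G\sqrt{n/L},\qquad|O\setminus A|\le D.$$
Order the jobs by nonincreasing profit. The *deficit* of a prefix $I$ of this order is $|O\cap I|-|A\cap I|$.

Let $s$ run through the powers of two in $[1,D]$, in decreasing order. For each $s$, apply Lemma 6 to $I\setminus A$ for every prefix $I$. If some call succeeds, add to $A$ the $s$ jobs returned for the shortest successful prefix.

We claim that all deficits are below $2s$ before this stage and below $s$ after it. The first assertion holds initially, since $|O\setminus A|\le D$. Suppose some prefix has deficit at least $s$, and let $I_0$ be the shortest one. Then $I_0\setminus A$ contains $s$ jobs of $O$. So the call for $I_0$ succeeds, and the added jobs lie in $I_0$. Every deficit that was at least $s$ therefore falls by $s$, and no deficit rises. The claim follows by induction.

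After the stage $s=1$, no deficit is positive. Thus the $i$th most profitable job of $A$ is at least as profitable as the $i$th of $O$, for every $i\le|O|$. So $A$ meets the quota. Finally, $\varphi_n(s)\le\sqrt{s/D}\,\varphi_n(D)$ and $\varphi_n(D)=4\sqrt{n/L}$. Hence
$$g(A)\le G\sqrt{n/L}+\sum_s(1+4\varphi_n(s))G=O(\sqrt{n/L})\,G.\qquad\square$$

The argument works for every nonnegative submodular $f$. It therefore also removes the randomness and the loss of half the quota from the corresponding result of [8], and extends it to arbitrary nonnegative weights.

## 5. Lower Bounds

**Theorem 4.** *Suppose an $(\alpha,\beta)$-algorithm makes polynomially many queries and works for all instances with monotone penalties and zero release times. Then for every integer $q\ge6$:*

(i) *for quota $k$, even with all lengths in $\{1/2,1\}$,*
$$\alpha+\beta\,\frac{(q-2)^2}{2q}\ge\frac{q+1}2;$$

(ii) *for the profit version, even with unit lengths and profits in $\{0,1\}$,*
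$$\alpha+\beta\,\frac{(q-1)^2}q\ge q+1.$$

**Proof.** (i) Let $x$ be a large integer, and put
$$m=x^5,\qquad z=x^3,\qquad b=x^4-z,\qquad k=2m-b.$$
The jobs form a set $U$ of $x^4$ jobs of length 1 and a set $V$ of $qm+z$ jobs of length $1/2$. Choose uniformly random subsets $O_U\subseteq U$ and $O_V\subseteq V$ with
$$|U\setminus O_U|=b,\qquad|V\setminus O_V|=2(m-b).$$
Define $h_U$ and $h_V$ by (2), with these hidden sets, the common cap $z$, and the thresholds
$$t_U=z\frac{|O_U|}{|U|}+x^2=2x^2,\qquad t_V=z\frac{|O_V|}{|V|}+x^2.$$
As $x\to\infty$, we have $t_V/z\to1-2/q$, so $t_V<z$ for large $x$. The penalty is
$$\pi(R)=\frac qz\,h_U(R\cap U)+\frac{q-2}{2z}\,h_V(R\cap V).$$

By Hoeffding's inequality for sampling without replacement [15], both functions satisfy the hypothesis of Lemma 4 with $\gamma=e^{-2x^4/z}=e^{-2x}$. The number of queries is polynomial in $x$. So with probability $1-o(1)$, the algorithm's rejected set is charged as if both functions were $h^0$. There are then three cases for a feasible output.

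- It rejects at least $z$ jobs of $U$. The penalty is at least $q$.
- It rejects fewer than $z$ jobs of $V$. Some machine runs at least $q+1$ jobs of $V$, so the makespan is at least $(q+1)/2$.
- Neither of these holds. It pays $(q-2)/2$ for $V$ and accepts at least $b+1$ unit jobs. The accepted length is at least $(k+b+1)/2>m$. Some machine therefore has load above 1, and hence at least $3/2$.

In every case, $Z\ge(q+1)/2$.

In contrast, rejecting $O_U\cup O_V$ leaves exactly $k$ jobs, which can be scheduled with makespan 1. The penalty is
$$P'=\frac{2q}x+P_V,\qquad\text{where}\quad P_V=\frac{(q-2)t_V}{2z}\longrightarrow\frac{(q-2)^2}{2q}.$$

It remains to identify the makespan of an optimal schedule. It is a multiple of $1/2$, and it is at least 1 because $k>m$. A schedule that rejects at least $z$ jobs of $V$ pays at least $P_V$. So any schedule with makespan at least $3/2$ costs at least $\min\{(q+1)/2,\ 3/2+P_V\}$, which exceeds $1+P'$ for large $x$.

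Hence every optimal schedule has $C^*=1$ and $P^*\le P'$. The guarantee forces $\alpha+\beta P'\ge(q+1)/2$. Letting $x\to\infty$ proves (i).

(ii) Use the same $m,z,b,U,V$ and $O_U$, but give every job length 1. Jobs of $V$ have profit 1, jobs of $U$ have profit 0, and $W=m-b$. Choose $O_V$ with $|V\setminus O_V|=m-b$, define the thresholds by the same formulas, and put
$$\pi(R)=\frac{q+1}z\,h_U(R\cap U)+\frac{q-1}z\,h_V(R\cap V).$$
The first two cases above now cost at least $q+1$. In the third, more than $m$ unit jobs are accepted, so the cost is at least $2+(q-1)$.

Rejecting $O_U\cup O_V$ gives makespan 1 and penalty $P_V+o(1)$, where $P_V=(q-1)t_V/z\to(q-1)^2/q$. A schedule with makespan at least 2 costs at least $\min\{q+1,\ 2+P_V\}$. So again $C^*=1$, and (ii) follows. □

**Corollary 1.** *For monotone penalties and polynomially many queries, every $(\alpha,\beta)$-algorithm for quota $k$ satisfies:*

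(a) *$\alpha\ge\alpha(\beta)$ if $\beta=1$, or if $\beta=q^2/(q^2-4)$ for an integer $q\ge6$;*

(b) *$\alpha\ge2+\frac43(\frac98-\beta)$;*

(c) *$\alpha>\alpha(\beta)-0.003$ if $1\le\beta\le9/8$.*

*In the profit version, $\beta=1$ forces $\alpha\ge3$.*

**Proof.** For $\beta=1$, Theorem 4 gives $\alpha\ge5/2-2/q$ for quota $k$ and $\alpha\ge3-1/q$ for profits. Let $q\to\infty$. Part (b) is Theorem 4(i) with $q=6$.

For $\beta>1$, put $a=1-1/\beta$ and $y=2/q$. Theorem 4(i) can be rewritten as
$$\alpha\ge\tfrac32+\beta(1-y)(1-a/y)=\alpha(\beta)-\beta\big(\sqrt y-\sqrt{a/y}\big)^2.$$
The last term vanishes when $a=y^2$, which proves (a).

For (c), choose $q\ge6$ such that $\sqrt a\in[2/(q+1),2/q]$. For one of the two endpoints $y$ of this interval, $a/y$ also lies in the interval. The last term is then at most
$$\tfrac94\big(q^{-1/2}-(q+1)^{-1/2}\big)^2<0.003.\qquad\square$$

**Theorem 5.** *Let $\kappa\ge1$, $n\ge3$, $1\le k\le n$ and $m\ge1$. For every algorithm that makes at most $n^\kappa$ queries, there is an instance with a general submodular penalty and zero release times on which, with probability above $1/2$, its output is infeasible or has*
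$$Z\ge\frac{\rho(n,k)}{4\kappa+23}\,Z^*.$$

**Proof.** If $n-k<L$, then $\rho(n,k)<3$ and there is nothing to prove. So assume $\ell=n-k$. Put
$$z=\lfloor d\rfloor,\qquad \eta=e\ell L/d^2\ge e,\qquad K=2\kappa+8,\qquad t=\lceil KL/\ln\eta\rceil.$$
One job $j_0$ has length $z$, and all others have length 0. Among the others, $k-z$ are called *free*, and the remaining $\ell+z-1$ form a set $V$. Let $O$ be a uniformly random $z$-subset of $V$, and define $h$ by (2). Set
$$\pi(R)=h(V\setminus R)\ \text{ for }R\ne\emptyset,\qquad\pi(\emptyset)=0.$$
The function $R\mapsto h(V\setminus R)$ is submodular, and lowering its value at $\emptyset$ preserves submodularity.

Accepting $O$ and the free jobs shows that $Z^*\le t$. For $S\subseteq V$ with $|S|\le z$,
$$\Pr[|S\cap O|>t]\le\binom zt\Big(\frac z{|V|}\Big)^t\le\Big(\frac{ed^2}{\ell t}\Big)^t\le\Big(\frac{e^2\ln\eta}{K\eta}\Big)^t\le\eta^{-t/2}\le n^{-K/2}.$$
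Here we used $K\ge e^2$ and $\ln\eta\le\sqrt\eta$.

By Lemma 4, with probability above $1/2$ the output is charged according to $h^0$. A feasible output either accepts $j_0$, or rejects $j_0$ and accepts at least $z$ jobs of $V$. In both cases $Z\ge z\ge d/2$. By averaging, this holds with probability above $1/2$ for some fixed $O$.

Since $\ln\eta\le3L$, we have $t\le(K+3)L/\ln\eta$. Hence $(2K+6)Z\ge(\rho(n,k)-1)Z^*$. Adding $Z\ge Z^*$ gives the theorem. □

## 6. Conclusions

We have studied the $k$-prize-collecting problem proposed in [6], in the value-oracle model. For general submodular penalties, the quota raises the best ratio to $\Theta(\rho(n,k))$, which can be as large as $\Theta(\sqrt{n/\log n})$. For monotone penalties, ratio $2+\varepsilon$ remains achievable, but the guarantee $2C^*+P^*$ does not. Keeping the coefficient of $P^*$ raises that of $C^*$ to $5/2$, or to 3 with profits. Keeping the coefficient of $C^*$ arbitrarily close to 2 raises that of $P^*$ to $9/8$ for quota $k$.

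For quota $k$, a gap below $0.003$ remains between the values of $\beta$ listed in Corollary 1(a). It would also be interesting to remove $\varepsilon$ from Theorem 1, and to replace its enumeration and convex program by a fast combinatorial algorithm.
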